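# Approximate Arc-Consistency for the Weighted `tree` Constraint in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted `tree` constraint partitions a digraph with $n$ nodes, $m$ arcs and integer costs in $[0,W]$ into $L$ anti-arborescences of total cost at most $B$. Filtering it depends on the *regret* of each arc, which is the increase of the optimum when that arc is imposed. We show that all the regrets of a minimum-cost arborescence can be approximated within a factor $1+\varepsilon$, deterministically, in $O(\varepsilon^{-1}m\log^4 n\log(nW))$ time. For any domain of $L$, we obtain an $O(\varepsilon^{-1}m\log^4 n)$ time filtering algorithm. It loses no solution and keeps only arcs that belong to a partition of cost at most $B+\varepsilon\Delta$, where $\Delta$ is the gap between $B$ and the optimum. Generalized arc-consistency follows in $O((\Delta+1)m\log^4 n)$ time, or with high probability in $O(m\sqrt{nW}\log^4 n)$ time. Under the $k$-Cycle hypothesis, the exponents of $1/\varepsilon$, $\Delta$ and $nW$ in these bounds cannot be lowered.

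## 1 Introduction

A global constraint on graphs is most useful when filtering costs little more than finding one solution. The weighted spanning tree constraint has this property [18, 23], and it is a central component of constraint models for the symmetric travelling salesman problem [4]. Asymmetric routing and network design call for its directed counterpart [11, 17], which is much less well understood.

The `tree` constraint [3] partitions a digraph into $L$ anti-arborescences. Fages and Lorca [10] used dominators to enforce Generalized Arc-Consistency (GAC) on it in linear time. When arcs have costs, a cheapest partition can still be found in near-linear time [14, 15]. Filtering, however, needs the cost of the cheapest partition through every arc. Existing propagators use linear programming reduced costs [12, 17], which carry no approximation guarantee. The exact values can be obtained from one shortest path computation per node, or from an all-pairs computation. To our knowledge, no near-linear algorithm was known even for approximating the regrets within a constant factor.

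This paper proves the following results, for integer costs in $[0,W]$ and $0<\varepsilon\le1$.

- The increase of the cost of a minimum arborescence caused by imposing an arc, or by forbidding it, can be approximated within $1+\varepsilon$ for all arcs together in $O(\varepsilon^{-1}m\log^4n\log(nW))$ time (Corollary 1). The error is relative to the increase, which may be far smaller than the total cost.
- For any domain of $L$, the constraint can be filtered up to a fraction $\varepsilon$ of the gap $\Delta$ in $O(\varepsilon^{-1}m\log^4n)$ time (Theorem 2).
- GAC can be enforced deterministically in $O((\Delta+1)m\log^4n)$ time, and by a Monte Carlo algorithm in $O(m\sqrt{nW}\log^4n)$ time (Theorem 3).

Section 2 gives the definitions. Section 3 surveys earlier work and recalls that a regret is the length of a shortest cycle in an exchange graph. Section 4 shows that these cycles can be confined to nested subtrees, and derives the filtering algorithm. Section 5 studies exact filtering and gives conditional lower bounds.

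## 2 Graph Theory Definitions

Let $G=(V,A)$ be a digraph with loops allowed, $n=|V|\ge2$ and $n\le m=|A|\le n^2$. Each arc $e$ has an integer cost $c(e)\in[0,W]$, where $W\ge1$. Arithmetic operations take unit time.

**Definition 1.** *A* tree partition *of $G$ is a set of arcs that contains exactly one arc leaving each node and no circuit other than loops. The nodes carrying these loops are its* roots, *one for each tree.*

We view each loop $(v,v)$ as an arc $(v,s)$ to an extra node $s$, and still call it a loop. A tree partition is then a spanning tree of $V\cup\{s\}$ directed towards $s$. Up to reversing the arcs, the usual arborescence problem is the case of a single loop.

**Definition 2.** *Suppose $G$ has a tree partition. The* regret *$r(e)$ of an arc $e$ is the minimum cost of a tree partition containing $e$, minus the minimum cost of a tree partition. It is infinite if no tree partition contains $e$.*

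We write $\mathrm{opt}_\ell$ for the minimum cost of a partition into exactly $\ell$ trees. When it is finite, $r_\ell(e)$ is the regret of $e$ among such partitions.

A *graph variable* consists of an envelope of possible arcs and a kernel of mandatory arcs. If two kernel arcs share their tail, the constraint fails. Otherwise we delete every other arc that leaves the tail of a kernel arc. From now on $G$ is the resulting envelope, and all its tree partitions contain the kernel.

A tree partition of $G$ is *admissible* if its number of trees lies in $dom(L)$. It is a *solution* of the weighted `tree` constraint if it is admissible and costs at most $B$. Let $\mathrm{opt}$ be the minimum cost of an admissible partition. The *gap* is $\Delta=B-\mathrm{opt}$.

**Definition 3.** *A filtering algorithm is* $\varepsilon$-complete *if it fails exactly when there is no solution, and otherwise satisfies the following conditions:*

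1. *it loses no solution;*
2. *each remaining value of $L$ occurs in a solution;*
3. *each remaining arc belongs to an admissible partition of $G$ of cost at most $B+\varepsilon\Delta$;*
4. *each arc left outside the kernel is avoided by such a partition.*

This is Sellmann's approximated consistency [21], with the error measured against the gap. Since costs and $B$ are integers, it coincides with GAC as soon as $\varepsilon\Delta<1$.

Given a tree partition $T$, let $t_v$ be its arc leaving $v$, and let $T_w$ be the set of descendants of $w$. A node is its own descendant and its own ancestor, and "higher" means closer to $s$. The arcs of $A\setminus T$ are the *chords*. For a chord $f=(v,u)$, let
$$P(f)=\{w\in V:\ \text{exactly one of } v,u \text{ lies in } T_w\}.$$
The arcs $t_w$ with $w\in P(f)$ form the tree path between $v$ and $u$.

The length of a path $\pi$ is $|\pi|$. Paths may repeat vertices, whereas cycles are simple.

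## 3 The Weighted `tree` Constraint: A Survey

### 3.1 Dominators and Replacement Paths

Fages and Lorca [10] proved that a non-loop arc $(v,u)$ is infeasible exactly when every path from $u$ to $s$ meets $v$. Their algorithm thus decides which regrets are infinite.

Computing the finite regrets includes the directed replacement paths problem. Put a single loop at the target of a shortest path problem, and add arcs of cost zero from the other nodes to its source. A cheapest tree partition then costs as much as a shortest path, and this remains true when an original arc is forbidden. For replacement paths, Bernstein [5] gave a near-linear approximation scheme, and Roditty and Zwick [19] gave an exact $\tilde O(m\sqrt n)$ algorithm for unit lengths. Harada et al. [16] extended the approximation to all targets by a centroid recursion. These algorithms work with distances in $G$, and do not address general arborescences.

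For arborescences under one arc failure, Dey and Kavitha [8] build in $\tilde O(nm)$ time a sparse subgraph that preserves the total cost within a factor 2. Choudhary, Kumar and Saggi [6] give exact sensitivity oracles whose size and construction time are $\tilde O(Wn^3)$.

### 3.2 Reduced Costs

Suppose $G$ has a tree partition. Edmonds' algorithm [9] accepts costs of any sign and runs in $O(m\log n)$ time or better [14]. It returns an optimal partition $T$, a laminar family $\mathcal F$ of subsets of $V$ containing the singletons, and numbers $y_X$ for $X\in\mathcal F$, with the following properties.

- **(E1)** If $|X|>1$ then $y_X\ge0$. The *reduced cost* $\bar c(e)=c(e)-\sum_{X:\,e\text{ leaves }X}y_X$ is nonnegative, and it is zero on $T$.
- **(E2)** Exactly one arc of $T$ leaves each $X\in\mathcal F$. Hence $X$ induces a subtree of $T$, whose highest node we denote by $\mathrm{top}(X)$.
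- **(E3)** If $|X|>1$, its maximal proper subsets $X_1,\dots,X_p$ in $\mathcal F$ partition $X$, with $\mathrm{top}(X)\in X_1$. There are arcs $e_i$ of reduced cost zero from $X_i$ to $X_{i+1}$, indices taken modulo $p$, and $e_2,\dots,e_p\in T$.

The $O(n^2)$ propagators based on [12, 17] use the bound $\bar c(e)\le r(e)$, or a strengthening of it. This bound can be arbitrarily weak. If all costs are zero, Edmonds' reduced costs are zero even on infeasible arcs. Claus, Cambazard and Jost [7] study how several dual solutions can be combined to reach GAC.

We need one more known fact. Give a loop of cost $nW+1$ to each node that has none, and let $o_\ell$ be the minimum cost of a partition into $\ell$ trees in this larger graph. Then $\mathrm{opt}_\ell=o_\ell$ if $o_\ell\le nW$, and $\mathrm{opt}_\ell=\infty$ otherwise.

- **(C)** The sequence $o_1,\dots,o_n$ is convex. For a given $\ell$, the value $o_\ell$ and a partition attaining it can be found in $O(m\log n)$ time [15].

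Convexity holds because the minimum weight of a common independent set of two matroids is a convex function of its size [20, Chapter 41]. Here the sets are the $n-\ell$ non-loop arcs, with weights $c(v,u)-c(v,s)$.

### 3.3 The Exchange Graph

Let $\mathcal M$ be a matroid of rank $n$ on $A$. Call a base *proper* if it has one arc leaving each node. Let $T$ be a proper base, let $h$ be a weight function on arcs, and write $h(w)$ for $h(t_w)$. Assume that $h(f)\ge h(w)$ whenever $f$ is a chord and $T-t_w+f$ is a base.

The *exchange graph* has the nodes and the chords as its vertices. It has two kinds of arcs:

- $v\to f$, of length $0$, if $v$ is the tail of $f$;
- $f\to w$, of length $h(f)-h(w)\ge 0$, if $T-t_w+f$ is a base.

The length of a cycle is the weight of its chords minus the weight of its nodes. *Swapping* along a cycle means replacing the arcs $t_w$ of its nodes by its chords. A cycle is *minimal for $f$* if it is a shortest cycle through $f$ and, subject to this, has the fewest vertices.

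The next statement is standard in matroid intersection. We include its proof.

**Proposition 1.** *For a chord $f$, the minimum of $h(T')-h(T)$ over the proper bases $T'$ containing $f$ is the length of a shortest cycle through $f$. Swapping along any cycle minimal for $f$ attains it.*

*Proof.* For any base $T'$, there is a bijection $\sigma:T'\setminus T\to T\setminus T'$ such that each $T-\sigma(g)+g$ is a base [20, Corollary 39.12a]. If $T'$ is proper, its chords and their tails are therefore covered by disjoint cycles of total length $h(T')-h(T)$. One of them contains $f$, and the others have nonnegative length.

Conversely, let $Z$ be minimal for $f$. Swapping along $Z$ gives a base provided that the exchange graph has only one perfect matching from the chords of $Z$ to its nodes [20, Theorem 39.13]. A second matching would give another cover $Z'$ of the same vertices by disjoint cycles, of total length $|Z|$. By minimality, $Z'$ would be a single cycle.

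Follow $Z'$ from $f$ until it first departs from $Z$. It jumps forward along $Z$, and we finish the tour along $Z$. The resulting cycle $Z_1$ contains $f$ and has fewer vertices than $Z$, so $|Z_1|>|Z|$. Removing $Z_1$ from the multigraph $Z+Z'$ leaves a union of cycles. One of them contains $f$ and has length at most $2|Z|-|Z_1|<|Z|$, a contradiction. □

## 4 Near-Linear Time Algorithm for the Weighted `tree` Constraint

Proposition 1 asks for a shortest cycle through every chord. In general digraphs, no near-linear approximation scheme is known for shortest cycles. We show that each of our cycles reduces to a path that stays inside a subtree until it reaches the top of that subtree. Once normalized, the lengths of these paths are monotone along a branch of $T$, so they change significantly only $O(1/\varepsilon)$ times. The number of trees is unrestricted until Section 4.3.

### 4.1 Filtering Conditions

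Let $T$, $\mathcal F$ and $y$ be as in Section 3.2. The *height* of an arc is
$$h(v,u)=c(v,u)-\sum_{X\ni v}y_X=\bar c(v,u)-\sum_{X\ni v,u}y_X. \tag{1}$$
This is a weight splitting in the sense of Frank [13]. On tree partitions, $h$ and $c$ differ by a constant.

**Proposition 2.** *Heights are nonpositive on $T$ and nonnegative on loops. For every chord $f$ and every $w\in P(f)$, we have $h(f)\ge h(w)$. Thus $T$ is a minimum spanning tree for $h$ in the underlying undirected multigraph.*

*Proof.* The last sum in (1) involves no singleton, and it is empty for a loop. The first claim follows from (E1). By (E2), a set of $\mathcal F$ containing both ends of $f$ contains both ends of $t_w$. Since $\bar c(f)\ge0=\bar c(t_w)$, the second claim follows. □

Let $D$ be the exchange graph for $T$, $h$ and the graphic matroid on $V\cup\{s\}$. Its arcs $f\to w$ are those with $w\in P(f)$. By Proposition 1, $r(f)$ is the length of a shortest cycle of $D$ through $f$. Arcs of $T$ have regret zero.

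We write $d_H$ for distances in the subgraph $D[H]$ induced by a vertex set $H$. Let $N(w)$ consist of the nodes of $T_w$ and the chords with tail in $T_w$. If both ends of a chord lie in $T_w$, so does the tree path between them. Hence, for a chord $g$,
$$g\in N(w)\quad\Longrightarrow\quad w\in P(g)\ \text{ or }\ P(g)\subseteq T_w\setminus\{w\}. \tag{2}$$

For an ancestor $w$ of $v$, let $M(v,w)$ be the largest height of a node on the tree path from $v$ to $w$, both included.

**Definition 4.** *An ancestor $w\in V$ of $v$ is a* record *of $v$ if $h(w)$ strictly exceeds the height of every other node on the tree path from $v$ to $w$.*

In particular, $v$ is a record of itself. For any ancestor $w$, the lowest node of height $M(v,w)$ between $v$ and $w$ is a record of $v$.

**Proposition 3.** *If $w$ is a record of $v$, then $D$ has a path of length zero from $w$ to $v$.*

*Proof.* We first show by induction that, for every $X\in\mathcal F$, each $x\in X$ is at distance zero from $\mathrm{top}(X)$. Singletons are trivial. Otherwise we use the notation of (E3). If $x\in X_1$, induction applies.

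Let $x\in X_i$ with $i\ge2$. By (E2), $e_1$ is a chord. The tree path from its head to its tail uses $e_2,\dots,e_p$, so $\mathrm{top}(X_i)\in P(e_1)$. By (1), all the arcs $e_j$ have the same height, so the arc $e_1\to\mathrm{top}(X_i)$ has length zero. Induction gives paths of length zero from $\mathrm{top}(X)$ to the tail of $e_1$ and from $\mathrm{top}(X_i)$ to $x$.

Now let $X$ be the largest set of $\mathcal F$ with top $w$. It suffices to show that $v\in X$. Otherwise, the tree path from $v$ to $w$ has a node $x\notin X$ whose successor is in $X$. Any set of $\mathcal F$ containing both ends of $t_x$ strictly contains $X$, by laminarity. Its top is not $w$, so it contains both ends of $t_w$. Then (1) gives $h(x)\ge h(w)$, which contradicts Definition 4. □

**Proposition 4.** *Let $w'\in T_w$ and $x\in N(w')$, and let $\pi$ be a path from $x$ to $w$ in $D[N(w)]$. There is a path $\pi'$ from $x$ to $w'$ in $D[N(w')]$, using only $w'$ and vertices of $\pi$, such that*
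$$|\pi'|+h(w')\le|\pi|+h(w).$$
*In particular, $h(w')\le|\pi|+h(w)$.*

*Proof.* We use induction on the number of arcs of $\pi$. If $w'=w$, take $\pi'=\pi$. Otherwise let $u$ be the first vertex of $\pi$ outside $N(w')$. It is a node, preceded by a chord $g\in N(w')$. By (2), $w'\in P(g)$.

Let $\pi_1$ be the part of $\pi$ up to $g$, and let $\pi_2$ be the part from $u$. The induction hypothesis, applied to $\pi_2$ and the node $u$, gives $h(u)\le|\pi_2|+h(w)$. Let $\pi'$ be $\pi_1$ followed by the arc $g\to w'$. Then
$$|\pi'|+h(w')=|\pi_1|+h(g)\le|\pi_1|+h(g)-h(u)+|\pi_2|+h(w)=|\pi|+h(w).\qquad\square$$

**Proposition 5.** *A cycle $Z$ minimal for $f$ contains a node $w$ such that $Z\subseteq N(w)$ and only one chord of $Z$ has its head outside $T_w$. Swapping along $Z$ changes the number of trees by at most one.*

*Proof.* Write $Z=w_0,f_0,w_1,\dots,f_{k-1},w_k$, where $w_k=w_0$ has minimum depth in $T$ among the nodes of $Z$. Fix $a<k$. By (2), if $w_i\in T_{w_a}$ and $w_a\notin P(f_i)$, then $w_{i+1}$ is a proper descendant of $w_a$. The node $w_k$ is not such a descendant. So there is a first index $b\in[a,k-1]$ with $w_a\in P(f_b)$, and
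$$w_a,f_a,\dots,w_b,f_b,w_a$$
is a cycle inside $N(w_a)$. Only its last chord has its head outside $T_{w_a}$.

Start with $a=0$ and repeat with $a=b+1$. This partitions the vertices of $Z$ into cycles. Their lengths are nonnegative and sum to $|Z|$, because the length of a cycle depends only on its vertices. By minimality, the cycle containing $f$ is all of $Z$. This proves the first claim, with $w=w_0$.

Among the nodes of $Z$, only $w$ can be a root. Among its chords, only the last can be a loop. The second claim follows. □

These facts combine into the characterization that replaces the dominance rule.

**Proposition 6.** *For every chord $f$ with tail $v$,*
$$r(f)=\min\{d_{N(w)}(f,w):\ w\text{ is a record of }v\}.$$

*Proof.* By Proposition 3, a path from $f$ to a record of $v$ extends at no cost to a closed path through $f$. So $r(f)$ is at most the minimum.

Conversely, suppose $r(f)$ is finite. Proposition 5 gives an ancestor $w$ of $v$ with $d_{N(w)}(f,w)\le r(f)$. Let $w'$ be the lowest node of height $M(v,w)$ between $v$ and $w$. It is a record of $v$, and $h(w')\ge h(w)$. Proposition 4 gives $d_{N(w')}(f,w')\le r(f)$. □

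### 4.2 Filtering Algorithm

Fix numbers $\Delta>0$ and $0<\varepsilon\le1$. We use the following subroutine, which is described in Section 4.4: distances in $D[H]$ to or from a given vertex set can be computed in $O(|H|\log^2n)$ time.

We decompose $T$ by centroids. The first *pieces* are the components of $T-s$. In each piece $C$ we choose a node $z$ such that the components of $C-z$ have at most $|C|/2$ nodes, and these components are the next pieces. There are $O(\log n)$ levels, and the pieces of one level are disjoint.

Consider a piece $C$ with centroid $z$. An ancestor $w\in C$ of $z$ is *active* if $M(z,w)-h(w)\le\Delta$. Every record of $z$ in $C$ is active. Let $q_1,\dots,q_p=z$ be the active nodes, from highest to lowest. We use three pieces of notation:

- $\mu_k=M(z,q_k)$, so that $\mu_1\ge\dots\ge\mu_p$;
- $N_k$ consists of the nodes of $C\cap T_{q_k}$ and the chords leaving them, so that $N_1\supseteq\dots\supseteq N_p$;
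- $R_k$ is the set of records of $z$ among $q_1,\dots,q_{k-1}$.

For $H\subseteq N_1$ with $q_k\in H$, and for $x\in H\cap N_k$, define
$$F_k^H(x)=\min\bigl\{\,d_{H\cap N_k}(x,q_k)+h(q_k)-\mu_k,\ \ d_H(x,R_k\cap H)\,\bigr\}. \tag{3}$$
We write $F_k$ for $F_k^{N_1}$. Since $q_k$ is active, $F_k^H\ge-\Delta$. Shrinking $H$ can only increase $F_k^H$.

A function $\varphi$ is a *potential on $H$* if $\varphi(x)\le\lambda+\varphi(x')$ for every arc $x\to x'$ of length $\lambda$ in $D[H]$. The function $F_k^H$ is a potential on $H\cap N_k$, and the minimum of two potentials is a potential.

**Proposition 7.** *If $i<k$ and $q_i,\dots,q_k\in H$, then $F_k^H\le F_i^H$ on $H\cap N_k$.*

*Proof.* Since $R_i\subseteq R_k$, the value $F_k^H(x)$ is at most the second term of $F_i^H(x)$. For the first term, let $\pi$ be a path from $x$ to $q_i$ in $D[H\cap N_i]$.

If $\mu_i=\mu_k$, Proposition 4 gives a path $\pi'$ to $q_k$ in $D[H\cap N_k]$ with
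$$|\pi'|+h(q_k)-\mu_k\le|\pi|+h(q_i)-\mu_i.$$

If $\mu_i>\mu_k$, consider the lowest node of height $\mu_i$ between $z$ and $q_i$. It is a record of $z$ strictly above $q_k$. It is therefore some $q_j\in R_k\cap H$ with $i\le j<k$. Proposition 4 gives a path to $q_j$ in $D[H]$ of length at most $|\pi|+h(q_i)-\mu_i$. □

We approximate all the $F_k$ by halving the interval of indices and discarding the vertices whose value barely changes. This idea is due to Thorup [24], and related schemes appear in [5, 16]. Here the graph changes with the index, and Proposition 7 makes the idea applicable.

We first store $\varphi_1=\min(3\Delta,F_1)$ on $N_1$ and $\varphi_p=\min(3\Delta,F_p)$ on $N_p$. We then call `Refine`$(1,p,N_1)$.

**Algorithm 1** `Refine`$(i,j,H)$

```
1: if j ≤ i+1 then return
2: k ← ⌊(i+j)/2⌋
3: for all x ∈ H ∩ N_k do store φ_k(x) ← min(φ_i(x), F_k^H(x))
4: for (a,b) ∈ {(i,k), (k,j)} do
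5:     Y ← {x ∈ H ∩ N_b : x ≠ q_b and φ_a(x) ≤ φ_b(x) + εΔ}
6:     Refine(a, b, (H ∩ N_a) \ Y)
```

**Proposition 8.** *This procedure runs in $O(\varepsilon^{-1}|N_1|\log^3n)$ time and stores $O(\varepsilon^{-1}|N_1|\log n)$ values. Moreover:*

1. *every stored value satisfies $\varphi_k(x)\ge\min(3\Delta,F_k(x))$;*
2. *for every $k$ and every path $\pi$ from $x$ to $q_k$ in $D[N_k]$, some stored value with $i\le k$ satisfies*
$$\varphi_i(x)\le|\pi|+h(q_k)-\mu_k+\varepsilon\Delta.$$

*Proof.* We first show that every call $(i,j,H)$ satisfies three invariants:

- (I1) $\{q_i,\dots,q_j\}\subseteq H\subseteq N_i$;
- (I2) $\varphi_i$ is stored on $H$ and is a potential on $H$;
- (I3) on $H\cap N_j$, $\varphi_j$ is stored and $\varphi_j\le\min(\varphi_i,F_j^H)$.

They hold for the first call, by Proposition 7. Suppose they hold for a call with midpoint $k$. Line 3 makes $\varphi_k$ a potential on $H\cap N_k$. By (I3) and Proposition 7,
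$$\varphi_j\le\min(\varphi_i,F_k^H)=\varphi_k\quad\text{on }H\cap N_j. \tag{4}$$
So, for both pairs $(a,b)$ of line 4,
$$\varphi_a\text{ is a potential on }H\cap N_a,\qquad \varphi_b\le\min(\varphi_a,F_b^H)\text{ on }H\cap N_b. \tag{5}$$
These properties survive the shrinking of $H$, which gives (I2) and (I3) for the recursive calls. The nodes $q_a,\dots,q_{b-1}$ lie outside $N_b$, and $q_b\notin Y$. This gives (I1).

*Statement 1* follows by induction from line 3, because $F_i\ge F_k$ and $F_k^H\ge F_k$ on $H\cap N_k$.

*Statement 2* is immediate if $k\in\{1,p\}$. Otherwise take the deepest call $(i,j,H)$ such that $i<k<j$ and $\pi$ lies in $H$. If its midpoint is $k$, line 3 stores a suitable value.

If not, one of its recursive calls has $a<k<b$, and the vertex set of that call does not contain $\pi$. Since $\pi$ lies in $H\cap N_k\subseteq H\cap N_a$, some vertex $x'$ of $\pi$ belongs to $Y$. Split $\pi$ at $x'$ into $\pi_1$ and $\pi_2$. By (5), the definition of $Y$ and Proposition 7,
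$$\varphi_a(x)\le|\pi_1|+\varphi_a(x')\le|\pi_1|+F_b^H(x')+\varepsilon\Delta\le|\pi_1|+F_k^H(x')+\varepsilon\Delta.$$
Finally, $F_k^H(x')\le|\pi_2|+h(q_k)-\mu_k$. So $\varphi_a(x)$ is a suitable value.

*Running time.* Fix a vertex $x$. By line 3 and (4), each new value $\varphi_k(x)$ lies between the values already stored for $x$ at the nearest indices. If $x\notin N_j$, there is no such index to the right. Hence the stored values of $x$ are nonincreasing in $k$. They all lie in $[-\Delta,3\Delta]$.

The intervals $(a,b)$ at one recursion depth have disjoint interiors. Apart from the first call, a call receives $x$ only in one of three cases:

- $x\in N_a\setminus N_b$, which happens at most once per depth;
- $x=q_b$, which happens at most once per depth;
- $\varphi_a(x)-\varphi_b(x)>\varepsilon\Delta$, which happens at most $4/\varepsilon$ times per depth.

There are $O(\log n)$ depths, so the sets $H$ have total size $O(\varepsilon^{-1}|N_1|\log n)$. Each call makes at most two shortest path computations. □

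**Theorem 1.** *Let $G$ have a tree partition, and let $\Delta>0$ and $0<\varepsilon\le1$. In deterministic $O(\varepsilon^{-1}m\log^4n)$ time one can compute values $\tilde r(e)\ge r(e)$ for all arcs, such that $\tilde r(e)\le r(e)+\varepsilon\Delta$ whenever $r(e)\le\Delta$.*

*Proof.* Set $\tilde r=0$ on $T$, and run the procedure above in every piece. Consider a stored value $\varphi_k(f)$, where $f$ is a chord with tail $v$. If $\varphi_k(f)<3\Delta$ and $M(v,q_k)\le\mu_k$, it yields the *candidate*
$$\varphi_k(f)+\mu_k-M(v,q_k).$$
Let $\tilde r(f)$ be the least candidate for $f$ over all pieces, or $\infty$ if there is none. The sets $N_1$ of one centroid level are disjoint, so Proposition 8 gives the time bound.

*No candidate is smaller than $r(f)$.* By Proposition 8, $\varphi_k(f)\ge F_k(f)$. Suppose first that the first term of (3) attains $F_k(f)$. Let $w$ be the lowest node of height $M(v,q_k)$ between $v$ and $q_k$. Propositions 6 and 4 give
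$$r(f)\le d_{N(w)}(f,w)\le d_{N_k}(f,q_k)+h(q_k)-M(v,q_k)=F_k(f)+\mu_k-M(v,q_k).$$

Suppose instead that $F_k(f)$ is the length of a path to some $w\in R_k$. As $w$ is a record of $z$ strictly above $q_k$, its height exceeds $\mu_k\ge M(v,q_k)$. It also exceeds the heights of the nodes strictly between $q_k$ and $w$. So $w$ is a record of $v$, and Proposition 3 gives $r(f)\le F_k(f)$. This is at most the candidate.

*A good candidate exists if $r(f)\le\Delta$.* By Proposition 6, there are a record $w$ of $v$ and a path $\pi$ of length $r(f)$ from $f$ to $w$ in $D[N(w)]$. Let $S$ consist of $v$ and the nodes of $\pi$, so that $w\in S\subseteq T_w$. Let $C$ be the smallest piece containing $S$, and let $z$ be its centroid.

The set $S$ is not contained in one component of $C-z$. It therefore meets $T_z$, because $C\setminus T_z$ is connected or empty. Hence one of $w,z$ is an ancestor of the other. If $w$ were a proper descendant of $z$, then $S$ would lie in one component of $C-z$. So $w$ is an ancestor of $z$.

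Since $S$ meets $T_z$, some suffix of $\pi$ starts in $N(z)$. Apply Proposition 4 to this suffix and to each node between $z$ and $w$. This gives $M(z,w)\le\Delta+h(w)$. Thus $w$ is active, say $w=q_k$. The path $\pi$ lies in $N_k$, because the tails of its chords belong to $S$.

By Proposition 8, some stored value with $i\le k$ satisfies
$$\varphi_i(f)\le r(f)+h(w)-\mu_k+\varepsilon\Delta\le2\Delta.$$
Put $\theta=M(q_k,q_i)$. Then $\mu_i=\max(\mu_k,\theta)$. Since $w$ is a record of $v$, we also have $M(v,q_i)=\max(h(w),\theta)$. As $h(w)\le\mu_k$,
$$0\le\mu_i-M(v,q_i)\le\mu_k-h(w).$$
So $\varphi_i(f)$ yields a candidate, and this candidate is at most $r(f)+\varepsilon\Delta$. □

Regrets are integers, so from now on we round every estimate down.

**Corollary 1.** *Let $G$ have a tree partition, and let $0<\varepsilon\le1$. In deterministic $O(\varepsilon^{-1}m\log^4n\log(nW))$ time, one can approximate within a factor $1+\varepsilon$ the increase of the optimum caused by imposing each arc, and the increase caused by forbidding each arc.*

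*Proof.* Finite regrets are at most $nW$. Apply Theorem 1 with accuracy $\varepsilon/2$ for $\Delta=1,2,4,\dots,2^{\lceil\log_2(nW)\rceil}$, and keep the least estimate. A zero regret is found exactly with $\Delta=1$. For a finite regret $r\ge1$, some $\Delta$ lies in $[r,2r)$, and its error is at most $\varepsilon r$. Forbidding an arc increases the optimum by the least regret among the other arcs with the same tail. □

### 4.3 The Number of Trees

We now reduce the constraint with an arbitrary domain for $L$ to three instances of Theorem 1.

**Proposition 9.** *Suppose $\mathrm{opt}_\ell$ is finite. In $O(m\log^2n)$ time one can compute a subgraph $G_0$ of $G$ and values $b(e)$ such that*
$$r_\ell(e)=\min(r^0(e),b(e))\quad\text{for all }e\in A.$$
*Here $r^0$ is the regret in $G_0$ with no restriction on the number of trees, and is infinite outside $G_0$.*

*Proof.* Use (C) to find a cheapest partition $T$ into $\ell$ trees. Let $\lambda=o_\ell-o_{\ell+1}$, or $\lambda=o_{n-1}-o_n$ if $\ell=n$. Add $\lambda$ to the cost of every loop. By convexity, $T$ becomes optimal among all tree partitions.

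Run Edmonds' algorithm for these costs, and let $h$ be the resulting heights. The partition it returns has the same total height as $T$. By Proposition 2, $T$ is therefore also a minimum spanning tree for $h$, so $h(f)\ge h(w)$ for $w\in P(f)$. All minimum spanning trees have the same multiset of weights, so $h\le0$ on $T$. Loops have nonnegative height, so the loops of $T$ have height zero.

Let $\mathcal M$ be the matroid whose bases consist of $\ell$ loops and an undirected forest of $n-\ell$ other arcs. It is the direct sum of a uniform matroid and a truncated graphic matroid. Its proper bases are the partitions into $\ell$ trees, and on these $h$ and $c$ differ by a constant. Its exchanges $f\to w$ are of three types:

1. $f$ is a non-loop chord within one tree of $T$, and $w\in P(f)$;
2. $f$ joins two different trees, and $w$ is any node that is not a root;
3. $f$ is a loop, and $w$ is any root.

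In types 2 and 3, $P(f)$ contains a root, so $h(f)\ge0\ge h(w)$. Thus Proposition 1 applies.

Represent all the arcs of type 2 by one extra vertex, a *hub*. It is entered from $f$ with length $h(f)$ and left towards $w$ with length $-h(w)$. Represent type 3 by a second hub. All lengths remain nonnegative, and distances are unchanged. Let $b(f)$ be the length of a shortest closed path through $f$ and a hub, and set $b=0$ on $T$. Four shortest path computations give all these values.

Let $G_0$ consist of $T$ and the chords of type 1. Every tree partition of $G_0$ uses exactly the loops of $T$, so $T$ is optimal in $G_0$. The cycles that avoid both hubs are exactly the cycles of the exchange graph of $G_0$. By Proposition 1, the shortest of them through $f$ has length $r^0(f)$. □

**Theorem 2.** *For any domain of $L$ and any $0<\varepsilon\le1$, the weighted `tree` constraint has a deterministic $\varepsilon$-complete filtering algorithm running in $O(\varepsilon^{-1}m\log^4n)$ time.*

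*Proof.* If $G$ has no tree partition, fail. Otherwise let $\ell^*$ be the number of trees in the partition returned by Edmonds' algorithm. Let $K$ contain those of the following values that exist:

- the largest value of $dom(L)$ below $\ell^*$;
- $\ell^*$ itself, if it lies in $dom(L)$;
- the smallest value of $dom(L)$ above $\ell^*$.

By (C), $\mathrm{opt}=\min_{\ell\in K}\mathrm{opt}_\ell$. Fail if $\mathrm{opt}>B$. Otherwise the values $\ell$ with $\mathrm{opt}_\ell\le B$ form an interval containing $\ell^*$. Two binary searches find this interval, and we intersect $dom(L)$ with it.

Consider an arc $e$ of finite regret. By Propositions 1 and 5, some cheapest partition containing $e$ has between $\ell^*-1$ and $\ell^*+1$ trees. Apply (C) to the graph in which the other arcs leaving the tail of $e$ are deleted. It shows that the minimum cost of a partition into $\ell$ trees containing $e$ is nonincreasing for $\ell\le\ell^*-1$ and nondecreasing for $\ell\ge\ell^*+1$. So the cheapest admissible partition containing $e$ costs $\mathrm{opt}+\rho(e)$, where
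$$\rho(e)=\min_{\ell\in K,\ \mathrm{opt}_\ell<\infty}\bigl(\mathrm{opt}_\ell-\mathrm{opt}+r_\ell(e)\bigr). \tag{6}$$
This also holds for arcs of infinite regret.

Estimate each $r_\ell$ by Proposition 9 and Theorem 1, with the gap as the parameter $\Delta$. If the gap is zero, use the parameter $1/2$; rounding then removes the error on zero regrets. Since $\mathrm{opt}_\ell\ge\mathrm{opt}$ for $\ell\in K$, equation (6) gives estimates $\tilde\rho\ge\rho$ such that $\tilde\rho(e)\le\rho(e)+\varepsilon\Delta$ whenever $\rho(e)\le\Delta$.

Remove each arc with $\tilde\rho(e)>(1+\varepsilon)\Delta$. Then add to the kernel each arc that is the only one left at its tail. A removed arc has $\rho(e)>\Delta$, so no solution is lost. A remaining arc has $\rho(e)\le(1+\varepsilon)\Delta$, which is condition 3 of Definition 3. An arc outside the kernel shares its tail with another remaining arc, which gives condition 4. □

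### 4.4 Implementation Details

The graph $D$ can have $\Theta(nm)$ arcs, so it is never built. We number the nodes along a heavy path decomposition of $T$ [22]. Each $P(f)$ is then a union of $O(\log n)$ intervals, which we compute once. Pre-order and post-order numbers decide membership in $N(w)$ in constant time. A doubling table gives $M(v,w)$ in $O(\log n)$ time.

Given a vertex set $H$, we sort its nodes by their numbers and build an auxiliary graph as follows.

1. For every run of $2^j$ consecutive nodes in the sorted list, create a *block* whose height is the largest height in the run. The blocks of size one are the nodes themselves.
2. Join each larger block to its two halves.
3. For each chord $f\in H$ and each interval of $P(f)$, the nodes of $H$ in that interval are the union of at most two blocks. Find these by binary search, and join $f$ to them.
4. Keep the arcs $v\to f$ of $D[H]$, with length zero.

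Each arc of steps 2 and 3 has length equal to the height of its origin minus the height of its destination. This is nonnegative, because $h(f)\ge h(w)$ on $P(f)$. A path from $f$ down through blocks to a node $w$ exists exactly when $w\in P(f)\cap H$, and its length is $h(f)-h(w)$. So the distances of $D[H]$ are preserved.

The auxiliary graph has size $O(|H|\log n)$. Building it and running Dijkstra's algorithm in either direction takes $O(|H|\log^2n)$ time. The hubs and the chords of types 2 and 3 in Proposition 9 add $O(m)$ vertices and arcs.

## 5 Complexity Study

This section turns to exact filtering, and then asks how far the bounds can be improved.

**Theorem 3.** *For integer costs in $[0,W]$ and any domain of $L$, GAC can be enforced on the weighted `tree` constraint:*

1. *deterministically, in $O((\Delta+1)m\log^4n)$ time, where $\Delta\ge0$ is the gap;*
2. *with probability at least $1-1/n$, in $O(m\sqrt{nW}\log^4n)$ time.*

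*The second bound also holds for computing all regrets exactly.*

*Proof.* The first statement is Theorem 2 with $\varepsilon=1/(\Delta+1)$.

For the second, we separate short cycles from long ones, as in [19]. Let $\theta=\sqrt{nW}$. Theorem 1, with parameter $\theta$ and accuracy $1/(2\theta)$, finds every regret of at most $\theta$ exactly and underestimates none.

The length of a cycle of $D$ is the sum of $c(g)-c(t_v)$ over its chords $g$, where $v$ is the tail of $g$. A cycle longer than $\theta$ therefore contains more than $\theta/W=n/\theta$ nodes. Draw $\lceil6\theta\ln n\rceil$ nodes independently and uniformly, and compute the distances in $D$ to and from each of them.

For each chord $f$, the shortest closed path through $f$ and a sampled node has length at least $r(f)$. If $\theta<r(f)<\infty$, equality holds unless the sample misses a fixed shortest cycle through $f$. This has probability at most $n^{-6}$. We keep the smaller of the two estimates.

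Proposition 9 and equation (6) require this computation on at most three graphs. The total failure probability is at most $3n^2\cdot n^{-6}\le1/n$. We then filter as in Theorem 2, removing the arcs with $\rho(e)>\Delta$. □

The lower bound adapts the known reductions from shortest cycles to replacement paths [1, 25].

**Proposition 10.** *Let $\Gamma$ be a loopless digraph on nodes $1,\dots,\nu$ with nonnegative integer lengths, and let $k\ge0$ be an integer. In linear time one can build an instance of the weighted `tree` constraint with $3\nu+1$ nodes and with distinguished arcs $e_1,\dots,e_\nu$, such that $L=1$ and $\Delta=\nu(k+1)+k$. The arc $e_i$ belongs to a solution if and only if $\Gamma$ has a cycle of length at most $k$ through $i$.*

*Proof.* Take $\Gamma$, with its lengths as costs, and add the following:

- a path $a_0,b_1,a_1,\dots,b_\nu,a_\nu$ of cost zero, with a loop of cost zero at $a_\nu$;
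- an arc of cost zero to $a_0$ from every node other than $a_0$ and $a_\nu$;
- for each arc $(i,j)$ of $\Gamma$ of length $\lambda$, an arc $(a_{i-1},j)$ of cost $(\nu-i)(k+1)+\lambda$;
- for each $i$, an arc $(i,a_i)$ of cost $i(k+1)$.

The optimum is zero. Let $B=\nu(k+1)+k$ and $e_i=(b_i,a_0)$.

A tree partition containing $e_i$ contains a simple path from $a_0$ to $a_\nu$ that avoids $b_i$. Conversely, any such path extends at no cost to a tree partition containing $e_i$, by sending all other nodes to $a_0$.

Such a path must cross $\Gamma$ from some $a_{x-1}$ to some $a_y$ with $x\le i\le y$. This crossing costs $(\nu+y-x)(k+1)$, plus the length of a nonempty path from $x$ to $y$ in $\Gamma$. It costs at most $B$ only if $x=y=i$ and that path has length at most $k$. Conversely, a cycle of length at most $k$ through $i$ gives such a path of cost at most $B$. □

With unrestricted costs, GAC is therefore at least as hard as deciding whether a digraph has a cycle of weight below a threshold. That problem is equivalent to all-pairs shortest paths under subcubic reductions [25].

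The *$k$-Cycle hypothesis* [2] states that, for every $\gamma>0$, there is a $k$ such that no algorithm, even a randomized one, detects a directed cycle of $k$ arcs in $O(m^{2-\gamma})$ time.

**Corollary 2.** *Assume the $k$-Cycle hypothesis, and let $0<\gamma<1/2$. There is no $\varepsilon$-complete filtering algorithm running in $\tilde O(m/\varepsilon^{1-\gamma})$ time for all $\varepsilon$. There is no GAC algorithm running in $\tilde O(m(\Delta+1)^{1-\gamma})$ time, nor in $\tilde O(m(nW)^{1/2-\gamma})$ time.*

*Proof.* Fix $k$, and take a digraph with no isolated node, so that $n=O(m)$. Colour its nodes at random modulo $k$, and keep only the arcs that increase the colour by one. Every remaining cycle has at least $k$ arcs, and a given cycle of $k$ arcs survives with constant probability.

Apply Proposition 10 with unit lengths. Both $\Delta$ and $W$ are $O(n)$, and $\varepsilon=1/(\Delta+1)$ gives GAC. Any of the three algorithms would then detect a cycle of $k$ arcs in $\tilde O(m^{2-\gamma})$ time, for every fixed $k$. □

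## 6 Conclusion

We have shown that the regrets of all arcs of a minimum arborescence can be approximated to any fixed accuracy in near-linear time. This gives a filtering algorithm for the weighted `tree` constraint, for any domain of the number of trees, whose error is a chosen fraction of the gap. It also gives exact filtering in $o(nm)$ time when the gap, or with randomization the largest cost, is polynomially smaller than $n$.

These are worst-case results, and the algorithm has not been implemented. Two questions remain: whether the factor $\log^4n$ can be reduced, and whether the factor $\log(nW)$ in Corollary 1 can be removed.
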